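# Local Compensation Is Minimax Optimal: The Exact Price of Latency in Overlapped Training on Drifting Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When communication is overlapped with computation, workers receive a stale global model. Local compensation corrects this model with the worker's own unsynchronized gradients, but existing analyses do not say whether this is the best use of those gradients. We answer the question for the cumulative training loss on smooth convex losses that may drift over time. For every synchronization schedule, we show that one semidefinite program gives the minimax regret, including its leading constant, whenever latency is the dominant cost. The optimum over all algorithms is attained by linear compensation. In a Parameter Server with one round of staleness, the compensation coefficient 1/2, combined with an alternating server step, is optimal. Its regret per worker is asymptotic to $(\frac98L\sigma^2B^4KT)^{1/3}$, for $T$ steps in rounds of length $K$. We also solve the problem for unequal worker speeds and arbitrary staleness. For a fully pipelined link, the answer is governed by an autoconvolution constant from additive combinatorics. Both stale-only training and training without communication can be polynomially worse.**

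***Index Terms*—Local Compensation, Overlap Synchronization, Parameter Server, Minimax Regret, Semidefinite Programming**

## I. Introduction

DISTRIBUTED training loses much of its time to synchronization. A common remedy is to let workers keep computing while their updates travel, at the price of a global model that is out of date on arrival.

The LOSP method of Wang et al. [1] repairs this model locally. Before starting a round, each worker applies its own previous update to the stale model, scaled by a coefficient $\gamma$. The experiments in [1] show a clear gain over the uncompensated method OSP [2]. The convergence bound in [1], however, only gets worse as $\gamma$ grows. Three questions are therefore open. How much does latency cost when workers do the best they can? Is linear compensation the best they can do? Which coefficient should they use?

Convergence rates on a fixed convex objective say little about these questions. There, the better of accelerated minibatch SGD and accelerated single-machine SGD is already optimal up to logarithms [9], and neither combines local with global information.

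The situation changes when the data drift. A worker's recent gradients then say something about the current loss that the global model cannot yet know. Using them also injects noise that has not been averaged over the cluster. We determine this trade-off exactly. As in [1], the training loss is evaluated at the workers' local models. We sum it over the run and compare it with the loss of a fixed model.

Our contributions are the following.

- For every schedule, a semidefinite program gives the minimax regret up to explicit error terms, and its solution gives optimal compensation weights (Theorem 1). The lower bound covers all nonlinear and randomized algorithms.
- For the Parameter Server (PS), we find the leading constant for any fixed staleness and unequal worker speeds (Theorem 2). With no staleness, Local SGD is optimal. With one round of staleness, $\gamma=1/2$ is optimal. Corollary 3 treats fully pipelined links.
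- For equal speeds, we also find the order of the minimax regret outside the latency-dominated regime (Theorem 4). It shows that the $P^3K$ rounds required for linear speedup in [1] become necessary for every algorithm under drift.

Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithms and Section V states the guarantees. Section VI compares synchronization modes, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Many methods overlap local updates with communication. Besides [1], [2], they include CoCoD-SGD [3], Overlap-Local-SGD [4], delayed gradient averaging [5], eager updates [6] and LOSCAR-SGD [7]. The idea of substituting a worker's own update for an average still in transit belongs to this line of work. Its guarantees are upper bounds for particular algorithms on a fixed objective.

A second line studies the limits of parallel optimization. Woodworth et al. introduced the dependency graphs that we use as schedules [8], and found the minimax rate under intermittent communication up to logarithms [9]. A cube-root term like ours appears in the rate of Local SGD [10], and Glasgow et al. [11] showed that it is tight for that algorithm. On a fixed objective, other algorithms avoid this term.

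A third line studies regret. Lower bounds for delayed feedback are classically obtained by repeating a loss during the delay [12], [13]. Hsieh et al. [14] analyze dual averaging on general asynchronous schedules. The closest works to ours concern federated online learning. Patel et al. [15] show that collaboration does not improve the minimax regret with exact gradients, and analyze federated averaging with noisy gradient estimates. Sahu et al. [16] obtain a parallel speedup under mild drift with $O((PT)^{3/4})$ synchronizations. To our knowledge, neither a cube-root lower bound for all algorithms nor a sharp constant has been published for this problem.

Our proofs use three familiar ideas: virtual iterates [17], semidefinite duality for first-order methods [18], and Pinsker's use of a Gaussian prior to show that a linear rule is asymptotically minimax [19].

## III. Problem Definition and Preliminaries

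Table I lists the main symbols. The parameters $L,\sigma,B,\zeta$ are positive.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $n$, $D$ | Total number of steps; delay bound |
| $P$, $N$, $s$ | Numbers of workers and rounds; staleness |
| $K_i$ | Steps of worker $i$ per round |
| $L$, $\sigma^2$ | Smoothness constant; gradient variance |
| $\omega_\star$, $B$ | Reference model; bound on its norm |
| $\zeta$ | Bound on the gradients at $\omega_\star$ (drift) |

Number the steps of all workers $1,\dots,n$. A *schedule* is a fixed strict partial order $\prec$ such that $u\prec v$ implies $u<v$. The relation $u\prec v$ means that the result of step $u$ is available at step $v$. Distinct incomparable steps are *concurrent*, written $u\parallel v$. Let $D\ge1$ be an integer such that $u\parallel v$ implies $|u-v|<D$.

At step $v$, an algorithm chooses $\omega_v\in\mathbb R^d$ as any measurable function of $(g_u)_{u\prec v}$ and a shared random seed. It incurs the loss $f_v(\omega_v)$ and obtains a stochastic gradient $g_v$ at $\omega_v$. Its regret is

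$$\mathrm{Reg}=\mathbb E\sum_{v=1}^n\big[f_v(\omega_v)-f_v(\omega_\star)\big].$$

In the *PS schedule with staleness $s$*, worker $i$ takes $K_i$ steps in each of $N$ rounds. A step in round $t$ sees its worker's earlier steps and all steps of rounds before $t-s$. Thus $s=0$ is the schedule of Local SGD with instantaneous averaging, and $s=1$ is the schedule of LOSP. When all $K_i$ equal $K$, we write $T=NK$.

## IV. The Framework of Optimal Local Compensation

### A. Design of the Compensation Weights

**General Schedules.** Let $\mathcal K$ be the set of $n\times n$ matrices $C\succeq0$ with all $C_{vv}\le\zeta^2$. Define

$$S(C)=\sum_vC_{vv}+\sum_{(u,v):\,u\parallel v}C_{uv},\qquad Q(C)=\sum_{u\prec v}C_{uv}^2,$$

where the second sum in $S$ is over ordered pairs. The central quantity is the value of a concave semidefinite program:

$$\Lambda=\max_{C\in\mathcal K,\ S(C)\ge0}\left\{B\sqrt{S(C)}-\frac{Q(C)}{2L\sigma^2}\right\}.\tag{1}$$

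The matrix $C$ plays the role of the covariance of the drift. Correlation between concurrent steps helps the reference model and is hidden from the workers. Correlation between comparable steps can be exploited, to an extent limited by noise and curvature.

For $\eta>0$, let $C^\eta$ attain

$$\Phi(\eta)=\max_{C\in\mathcal K}\left\{\frac\eta2S(C)-\frac{Q(C)}{2L\sigma^2}\right\}.$$

Our algorithm is

$$\omega_v=-\eta\sum_{u\prec v}g_u-\frac1{L\sigma^2}\sum_{u\prec v}C^\eta_{uv}\,g_u.\tag{2}$$

The first term is delayed dual averaging [14]. The second is the compensation.

**Parameter Server.** Call a real even sequence $(c_k)_{k\in\mathbb Z}$ *positive* if all finite Toeplitz matrices $(c_{j-k})$ are positive semidefinite. Let $c$ attain

$$\nu_s=\min\Big\{\sum_kc_k^2:\ c\text{ positive},\ c_k=0\text{ for }|k|>s,\ \sum_kc_k=1\Big\}.\tag{3}$$

Lemma 7 provides a sequence $\tilde c$ that agrees with $c$ for $|k|\le s$ and for which $\tilde c-\nu_s$ is positive.

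Let $G_t^i$ be the sum of worker $i$'s gradients in round $t$, with $G_t^i=0$ for $t\le0$. Given rates $\alpha_i>0$, put $\bar\alpha=(\sum_i\alpha_i^{-1})^{-1}$. Worker $i$ starts round $t$ from

$$-\bar\alpha\sum_{k>s}\tilde c_k\sum_{j=1}^PG^j_{t-k}\;-\;\alpha_i\sum_{k=1}^sc_kG^i_{t-k}\tag{4}$$

and runs SGD with learning rate $\alpha_ic_0$.

For $s=0$ we have $\nu_0=1$ and $\tilde c\equiv1$, so (4) is Local SGD with weighted averaging. For $s=1$, positivity means $c_0\ge2|c_1|$, which gives

$$c_0=\tfrac12,\qquad c_1=\tfrac14,\qquad \nu_1=\tfrac38,\qquad \tilde c_k=\tfrac38+\tfrac18(-1)^k.$$

### B. Algorithm Description

Algorithm 1 is rule (4) for $s=1$. Its workers compensate as in LOSP, with $\gamma=1/2$. Its server differs from that of LOSP by keeping separate accumulators for odd and even rounds. The communication cost is unchanged.

**Algorithm 1: Optimal compensation for one round of staleness**

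> **Input:** $\beta_i=\alpha_i/2$ and $\bar\beta=\bar\alpha/2$. Set $\bar\omega_1=0$, and $\theta_t=0$ for $t\le0$.
>
> **In worker $i$, round $t$:**
> 1. Receive $\bar\omega_t$ and start pushing $G^i_{t-1}$.
> 2. Set the local model to $\bar\omega_t-\frac12\beta_iG^i_{t-1}$.
> 3. Take $K_i$ SGD steps with rate $\beta_i$, accumulating $G^i_t$.
>
> **In the server, concurrently:**
> 1. Set $\theta_{t-1}=\theta_{t-3}-\bar\beta\sum_iG^i_{t-1}$.
> 2. Broadcast $\bar\omega_{t+1}=\theta_{t-1}+\frac12\theta_{t-2}$.

## V. Theoretical Analysis

### A. Assumptions

**Assumption 1.** *The losses and the reference model are fixed before the run and satisfy the following.*

1. ***Smoothness.*** *Each $f_v:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient.*
2. ***Bounded drift.*** *$\|\omega_\star\|\le B$, and $\|\nabla f_v(\omega_\star)\|\le\zeta$ for all $v$.*
3. ***Stochastic gradients.*** *Each step uses an independent sample. At every query point, $g_v$ is unbiased and has variance at most $\sigma^2$.*

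Losses may otherwise differ arbitrarily across workers and over time. A fixed objective with minimizer $\omega_\star$ satisfies item 2 for every $\zeta$. The minimax regret of a schedule is

$$R^\star=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathrm{Reg},$$

where an instance consists of losses, a reference model and gradient oracles satisfying Assumption 1.

### B. Minimax Regret of Every Schedule

**Theorem 1.** *For every schedule and every $\delta\in(0,1/2]$,*

$$|R^\star-\Lambda|\le5\delta\Lambda+\frac{6LB^2D}{\delta^2}+4\sigma B\sqrt n.$$

*Rule (2), with a suitable $\eta$, achieves the upper bound. In particular, $R^\star=(1+o(1))\Lambda$ whenever $\sigma B\sqrt n+LB^2D=o(\Lambda)$.*

*Proof:* See Appendix B. ∎

The term $\sigma B\sqrt n$ is the statistical cost that is present even without latency. The term $LB^2D$ does not grow with the horizon.

### C. Minimax Regret of the Parameter Server

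**Theorem 2.** *Fix $s\ge0$, and put*

$$\lambda_i=\left(\frac{L\sigma^2B^4NK_i^2}{\nu_s}\right)^{1/3},\qquad\lambda=\sum_i\lambda_i.$$

*Consider a sequence of PS problems with $N\to\infty$ and $\sigma B\sqrt n=o(\lambda)$ such that, uniformly in $i$,*

$$LB^2K_i+\zeta B\sqrt{NK_i}=o(\lambda_i),\qquad\lambda_i\le\zeta BK_i\sqrt N.\tag{5}$$

*Then*

$$R^\star=\left(\tfrac34+o(1)\right)\left(\frac{L\sigma^2B^4N}{\nu_s}\right)^{1/3}\sum_{i=1}^PK_i^{2/3},$$

*and rule (4) with $\alpha_i=B^2/(\nu_s\lambda_i)$ attains this value.*

*For $s=1$, consider algorithms that, like OSP, use only rounds up to $t-2$ and the worker's own current round. Their worst-case regret is at least $((3/2)^{1/3}-o(1))R^\star$.*

*Proof:* See Appendix C. ∎

The hypotheses say that latency dominates the other costs and that the drift is large enough to be worth following. For example, they hold as $K\to\infty$ with $L=B=\sigma=1$, $K_i=K$, $N=K^4$, $P=K^2$ and $\zeta=K^{-3/4}$.

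Rounds can also be dispensed with. In the *pipelined schedule*, workers take $T$ steps in lockstep and see each other's gradients once these are more than $\Delta$ steps old. No protocol with this latency provides more information. Let

$$\mu=\inf\Big\{\|\varphi*\varphi\|_2^2:\ \varphi\in L^1\big([-\tfrac12,\tfrac12];\mathbb R\big),\ \textstyle\int\varphi=1\Big\}.$$

This constant arises in the study of generalized Sidon sets. White [20] proved that $0.57463<\mu<0.57465$.

**Corollary 3.** *Put $\rho=(L\sigma^2B^4\Delta T)^{1/3}$. Suppose that $T/\Delta\to\infty$ and*

$$LB^2\Delta+\zeta B\sqrt T+\sigma B\sqrt{T/P}=o(\rho),\qquad\rho=o(\zeta B\sqrt{\Delta T}).$$

*Then the pipelined schedule has $R^\star/P=(\frac34\mu^{-1/3}+o(1))\rho$, where $\frac34\mu^{-1/3}\approx0.902$.*

*Proof:* See Appendix C. ∎

The last result drops the asymptotic hypotheses at the cost of universal constants.

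**Theorem 4.** *Let $s\in\{0,1\}$, $K_i=K$ and $\sigma\le LB\sqrt{PT}$. Up to universal constant factors,*

$$\frac{R^\star}P\asymp LB^2+\zeta B\sqrt T+\sigma B\sqrt{\frac TP}+\min\Big\{LB^2K+\zeta B\sqrt{KT},\ (L\sigma^2B^4KT)^{1/3},\ \sigma B\sqrt T\Big\}.$$

*Algorithms that use only synchronized rounds have worst-case regret at least $\frac12\zeta B\sqrt{KT}$ per worker. If $\sigma\le LB\sqrt T$, algorithms that never communicate have worst-case regret at least $\frac14\sigma B\sqrt T$ per worker.*

*Proof:* See Appendix D. ∎

The three entries of the minimum are achieved by using only the stale model, by compensating it, and by working alone. For equal speeds, the hard instances in Theorems 2 and 4 give all workers the same least-squares loss at each time.

## VI. Performance Evaluation

This section evaluates the formulas above. We report no experiments.

*1) Impact of local compensation:* Table II compares schedules under the hypotheses of Theorem 2. Omitting the compensation term costs at least as much as lengthening the rounds by one half.

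TABLE II. REGRET PER WORKER, IN UNITS OF $(L\sigma^2B^4KT)^{1/3}$

| Mode | Minimax constant |
|---|---|
| Instantaneous averaging | $3/4$ |
| Overlap with compensation | $(9/8)^{1/3}\approx1.040$ |
| Overlap with current-round local steps only | at least $(27/16)^{1/3}\approx1.191$ |

*2) Impact of combining local and global information:* Take $L=B=\sigma=1$, $P=K$, $N=K^4$ and $\zeta=K^{-1/2}$. Algorithm 1 has regret $O(K^2)$ per worker. Every stale-only method and every method without communication has regret $\Omega(K^{5/2})$. The gap is the entire parallel gain $\sqrt P$.

*3) Impact of latency on linear speedup:* Let $\zeta=\sigma/\sqrt P$ and $P,K\to\infty$ in Theorem 4. Regret $O(\sigma B\sqrt{T/P})$ per worker is then possible if and only if $N=\Omega(L^2B^2KP^3/\sigma^2)$. The sufficient condition in [1, Corollary 2] has the same $KP^3$ scaling.

*4) Impact of stragglers:* The bound in [1] increases with the variance of the $K_i$. In the regime of Theorem 2, the optimal regret is proportional to the concave sum $\sum_iK_i^{2/3}$. At fixed total throughput, imbalance therefore costs nothing if local rates scale as $K_i^{-2/3}$.

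## VII. Conclusion

On drifting convex losses, linear compensation is asymptotically minimax optimal on every schedule where latency dominates. For one round of staleness, the coefficient $1/2$ with an alternating server step attains the optimum.

The results concern cumulative loss, and do not cover non-convex objectives or the accuracy of the final model. The schedule and parameters are assumed known, and the lower bounds use high dimension. The sharp constant remains open when latency and statistical costs are comparable.

## Appendix A. Proof of General Lemmas

**Lemma 5.** *Let $\eta>0$ and $\delta\in(0,1/2]$. Let $W=M+X$, where $M\succeq\eta\mathbf 1\mathbf 1^\top$ and $X\succeq0$. Suppose that $W_{uv}=0$ for $u\parallel v$ and that $W_{vv}\le\delta^2/(2L)$. Then the rule $\omega_v=-\sum_{u\prec v}W_{uv}g_u$ satisfies*

$$\mathrm{Reg}\le\frac{B^2}{2\eta}+\frac{1+\delta}2\zeta^2\operatorname{tr}W+\frac{\sigma^2}2\operatorname{tr}M+\frac{L\sigma^2}{2(1-\delta)}\sum_{u<v}X_{uv}^2.$$

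*Proof.* Put $h_v=\nabla f_v(\omega_v)$, $e_v=h_v-\nabla f_v(\omega_\star)$ and $\varepsilon_v=g_v-h_v$. The $\varepsilon_v$ are martingale differences, and all second moments are finite by induction. Convexity and smoothness give [22, Theorem 2.1.5]

$$f_v(\omega_v)-f_v(\omega_\star)\le\langle h_v,\omega_v-\omega_\star\rangle-\frac{\|e_v\|^2}{2L}.\tag{6}$$

Since $W$ vanishes on concurrent pairs, $\omega_v=p_v+q_v+r_v$, where

$$p_v=-\sum_{u<v}M_{uv}g_u,\qquad q_v=-\sum_{u<v}X_{uv}h_u,\qquad r_v=-\sum_{u<v}X_{uv}\varepsilon_u.$$

Write $G=\sum_vg_v$. Then

$$\begin{aligned}\sum_v\langle g_v,p_v-\omega_\star\rangle&=\tfrac12\sum_vM_{vv}\|g_v\|^2-\tfrac12\sum_{u,v}M_{uv}\langle g_u,g_v\rangle-\langle G,\omega_\star\rangle\\&\le\tfrac12\sum_vM_{vv}\|g_v\|^2-\tfrac\eta2\|G\|^2+B\|G\|.\end{aligned}$$

The vector $p_v$ is determined before step $v$, so

$$\mathbb E\sum_v\langle h_v,p_v-\omega_\star\rangle\le\frac{B^2}{2\eta}+\frac12\sum_vM_{vv}\big(\mathbb E\|h_v\|^2+\sigma^2\big).$$

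The same expansion, with $X\succeq0$, gives $\sum_v\langle h_v,q_v\rangle\le\frac12\sum_vX_{vv}\|h_v\|^2$.

Since $\mathbb Er_v=0$ and $\nabla f_v(\omega_\star)$ is deterministic,

$$\mathbb E\langle h_v,r_v\rangle=\mathbb E\langle e_v,r_v\rangle\le\frac{1-\delta}{2L}\mathbb E\|e_v\|^2+\frac{L\sigma^2}{2(1-\delta)}\sum_{u<v}X_{uv}^2.$$

Insert these three bounds into (6), and use $\|h_v\|^2\le(1+\delta)\zeta^2+(2/\delta)\|e_v\|^2$. The coefficient of $\mathbb E\|e_v\|^2$ is $W_{vv}/\delta-\delta/(2L)\le0$, which proves the claim. □

**Lemma 6.** *Partition the steps into windows of size at most $H$. Let $J_{uv}$ be $1$ when $u,v$ share a window and $0$ otherwise. Let $C\succeq0$ vanish between different windows, and put $V=\mathbf 1^\top C\mathbf 1$. Let $\eta>0$ and $0<\ell\le L$, and put $\Gamma=(I-\eta\ell J)C(I-\eta\ell J)$. If $\eta^2V\le B^2$ and all $\Gamma_{vv}\le\zeta^2$, then*

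$$R^\star\ge\eta V\Big(1-\frac{\eta\ell H}2\Big)-\frac{Q(C)}{2\ell\sigma^2}.$$

*The condition on $\Gamma$ holds whenever $(1+\eta\ell H)^2\max_vC_{vv}\le\zeta^2$.*

*Proof.* The last sentence is the triangle inequality for vectors with Gram matrix $C$. By shrinking $C$ slightly and passing to the limit, we may assume that both conditions are strict.

*The instance.* Give each window $w$ its own block $\omega^w\in\mathbb R^k$ of coordinates, where $k\to\infty$ with everything else fixed. Draw centered jointly Gaussian vectors $m_v\in\mathbb R^k$ with $\mathbb E\,m_um_v^\top=C_{uv}I/k$. For $v\in w$, set

$$f_v(\omega)=\frac\ell2\|\omega^w\|^2-\langle m_v,\omega^w\rangle,\qquad\omega_\star^w=\eta\sum_{u\in w}m_u.$$

The oracle adds independent noise $\varepsilon_v\sim\mathcal N(0,\sigma^2I/k)$ in block $w$.

By the law of large numbers, in $L^1$,

$$Z:=\sum_w\Big\|\sum_{u\in w}m_u\Big\|^2\to V,\qquad\|\nabla f_v(\omega_\star)\|^2\to\Gamma_{vv},\qquad\|m_v\|^2\to C_{vv}.$$

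Also $\|\omega_\star\|^2=\eta^2Z$. Fix $\bar m>\max_v\sqrt{C_{vv}}$. The event $\mathcal E$ that Assumption 1 holds and all $\|m_v\|\le\bar m$ depends only on the $m_v$, and $\Pr(\mathcal E)\to1$. The reference model satisfies

$$-\sum_vf_v(\omega_\star)\ge\eta(1-\eta\ell H/2)Z.\tag{7}$$

*The algorithm's loss.* The gradient $g_u$ is determined by $\omega_u$ and $z_u=m_u-\varepsilon_u$. By induction and transitivity of $\prec$, the model $\omega_v$ is a function of the seed and $(z_u)_{u\prec v}$. Let $\hat m_v$ be the conditional mean of $m_v$ given these variables. With $b=(C_{uv})_{u\prec v}$ and $C'=(C_{uu'})_{u,u'\prec v}$, Gaussian conditioning gives

$$\mathbb E\|\hat m_v\|^2=b^\top(C'+\sigma^2I)^{-1}b\le\sigma^{-2}\sum_{u\prec v}C_{uv}^2.$$

For $v\in w$, let $x_v$ be the projection of $\omega_v^w$ onto the ball of radius $\bar m/\ell$. Put $\phi_v=\frac\ell2\|x_v\|^2-\langle m_v,x_v\rangle$. On $\mathcal E$ this ball contains $m_v/\ell$, so $f_v(\omega_v)\ge\phi_v$. Conditioning and completing the square give $\mathbb E\phi_v\ge-\mathbb E\|\hat m_v\|^2/(2\ell)$.

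The moment $\mathbb E\phi_v^2$ is bounded uniformly over $k$ and over algorithms. Hence, uniformly over algorithms,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_vf_v(\omega_v)\Big]\ge-\frac{Q(C)}{2\ell\sigma^2}-o(1).$$

Add the expectation of (7) on $\mathcal E$ and divide by $\Pr(\mathcal E)$. This bounds from below the average regret over a distribution of admissible instances. Letting $k\to\infty$ proves the lemma. □

**Lemma 7.** *For the minimizer $c$ in (3), there is a sequence $\tilde c$ that equals $c$ on $[-s,s]$ and for which $\tilde c-\nu_s$ is positive.*

*Proof.* The feasible set in (3) is nonempty, closed and convex, so the minimizer exists. Let $c'$ be positive and supported in $[-s,s]$. Then $\sum_kc'_k\ge0$, and $(c+tc')/(1+t\sum_kc'_k)$ is feasible for $t\ge0$. Differentiating its squared norm at $t=0$ gives

$$\sum_kc_kc'_k\ge\nu_s\sum_kc'_k.$$

Taking $c'$ to be the autocorrelation of an arbitrary $x\in\mathbb R^{s+1}$ shows that $(c_{j-k}-\nu_s)_{0\le j,k\le s}\succeq0$. By the Carathéodory–Toeplitz theorem [21], every real positive semidefinite Toeplitz matrix extends to a positive sequence on $\mathbb Z$. Add $\nu_s$ to this extension. □

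## Appendix B. Proof of Theorem 1

**Upper bound.** The function

$$\frac{B^2}{2\eta}+\frac\eta2S(C)-\frac{Q(C)}{2L\sigma^2}$$

is continuous, convex in $\eta$, and concave in $C$ on the compact convex set $\mathcal K$. The minimax theorem therefore gives

$$\Lambda=\inf_{\eta>0}\Big\{\frac{B^2}{2\eta}+\Phi(\eta)\Big\}.$$

The function $\Phi$ is convex and nonnegative with $\Phi(0)=0$, so it is nondecreasing. Put $\bar\eta=\min\{\delta^2/(4LD),\,B/(\sigma\sqrt n)\}$. Truncating any $\eta$ at $\bar\eta$ increases the expression in braces by at most $B^2/(2\bar\eta)$. Its minimizer $\eta$ over $(0,\bar\eta]$ thus satisfies

$$\frac{B^2}{2\eta}+\Phi(\eta)\le\Lambda+\frac{2LB^2D}{\delta^2}+\frac{\sigma B\sqrt n}2.\tag{8}$$

Write $C=C^\eta$. The gradient at $C$ of the objective defining $\Phi$ is $A/2$. Here $A_{uv}=\eta$ if $u=v$ or $u\parallel v$, and $A_{uv}=-C_{uv}/(L\sigma^2)$ otherwise. Since $\zeta^2I/2$ is strictly feasible, the optimality conditions give a vector $y\ge0$ such that

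$$X:=\operatorname{diag}(y)-A\succeq0,\qquad XC=0,\qquad y_v(\zeta^2-C_{vv})=0.$$

The diagonal entries of $XC=0$ read

$$y_v\zeta^2=\sum_uA_{uv}C_{uv}.\tag{9}$$

The right side is at most $2\eta D\zeta^2$, so $y_v\le2\eta D\le\delta^2/(2L)$. Summing (9) gives $\zeta^2\sum_vy_v=\eta S(C)-2Q(C)/(L\sigma^2)$, and hence

$$\Phi(\eta)=\frac{\zeta^2}2\sum_vy_v+\frac{L\sigma^2}2\sum_{u\prec v}X_{uv}^2.$$

Apply Lemma 5 with this $X$ and $M=\eta\mathbf 1\mathbf 1^\top$. Then $W_{vv}=y_v$, the matrix $W$ vanishes on concurrent pairs, and the rule is (2). There are at most $nD$ concurrent pairs $u<v$, each with $X_{uv}=-\eta$. Using $1/(1-\delta)\le1+2\delta$ and (8),

$$\begin{aligned}\mathrm{Reg}&\le(1+2\delta)\Big(\frac{B^2}{2\eta}+\Phi(\eta)\Big)+\frac{\eta\sigma^2n}2+L\sigma^2\eta^2nD\\&\le(1+2\delta)\Lambda+\frac{4LB^2D}{\delta^2}+2\sigma B\sqrt n.\end{aligned}$$

**Lower bound.** Zero losses show that $R^\star\ge0$. We may therefore assume

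$$\Lambda\ge6LB^2D/\delta^2,\qquad\Lambda\ge4\sigma B\sqrt n.\tag{10}$$

Let $C$ attain (1), and write $S=S(C)$ and $Q=Q(C)$. Replacing $C$ by $tC$ with $t<1$ cannot increase the objective. Differentiating at $t=1$ gives $Q/(L\sigma^2)\le B\sqrt S/2$. Consequently,

$$\Lambda\le B\sqrt S\le\tfrac43\Lambda,\qquad Q\le\tfrac23L\sigma^2\Lambda.\tag{11}$$

We next cut $C$ into windows. Divide the steps into consecutive blocks of length $D$, the last possibly shorter. Let $b=\lceil1/\delta\rceil$. Cut after every $b$th block, starting at a uniformly random offset. The resulting windows have size at most $H=bD\le3D/(2\delta)$.

Write the probability that $u$ and $v$ share a window as

$$b^{-1}\mathbf 1\{u,v\text{ in the same block}\}+\pi_{uv}.$$

Then $0\le\pi_{uv}\le1$, and $\pi_{uv}=0$ for $|u-v|\ge H$. Equal or concurrent steps lie in the same or adjacent blocks, so they have $\pi_{uv}=1-1/b$.

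Let $C'$ be $C$ with all entries between windows set to zero. Then $C'\in\mathcal K$ and $Q(C')\le Q$. The entries of each diagonal block of $C$ have a nonnegative sum. By Cauchy–Schwarz on the comparable pairs, some offset therefore gives

$$V:=\mathbf 1^\top C'\mathbf 1\ge(1-\delta)S-2\sqrt{nHQ}.$$

By (10) and (11),

$$2B^2\sqrt{nHQ}\le2\sigma B\sqrt n\sqrt{LB^2D\Lambda/\delta}\le\sigma B\sqrt n\,\Lambda.$$

Thus $V/S\ge1-\delta-\sigma\sqrt{n/S}$. Since $\sqrt x\ge x$ on $[0,1]$,

$$B\sqrt V\ge(1-\delta)B\sqrt S-\sigma B\sqrt n\ge\Lambda/4.$$

Put $\eta=B/\sqrt V$. Then $\eta LH\le6LB^2D/(\delta\Lambda)\le\delta$. Lemma 6 applies to $(1+\delta)^{-2}C'$ with $\ell=L$, and gives

$$\begin{aligned}R^\star&\ge\frac{1-\delta/2}{(1+\delta)^2}B\sqrt V-\frac Q{2L\sigma^2}\\&\ge\Lambda-\tfrac72\delta B\sqrt S-\sigma B\sqrt n\ \ge\ (1-5\delta)\Lambda-\sigma B\sqrt n.\end{aligned}$$

This completes the proof. □

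## Appendix C. Proof of Theorem 2 and Corollary 3

Write $\nu=\nu_s$. Below, step $u$ belongs to worker $i$ and round $t$, and step $v$ to worker $j$ and round $t'$. Implied constants may depend on $s$.

**Upper bound.** Set

$$M_{uv}=\bar\alpha\tilde c_{t-t'},\qquad X_{uv}=(\alpha_i\mathbf 1\{i=j\}-\bar\alpha)\,c_{t-t'}.\tag{12}$$

By Lemma 7, $M\succeq\eta\mathbf 1\mathbf 1^\top$ with $\eta=\bar\alpha\nu=B^2/\lambda$. Cauchy–Schwarz gives $\operatorname{diag}(\alpha_i)\succeq\bar\alpha\mathbf 1\mathbf 1^\top$, so $X\succeq0$ by the Schur product theorem.

The sum $W=M+X$ equals $\alpha_i\mathbf 1\{i=j\}c_{t-t'}$ for $|t-t'|\le s$, and $\bar\alpha\tilde c_{t-t'}$ otherwise. It vanishes on concurrent pairs and yields rule (4). Also $LW_{uu}=O(LB^2/\lambda_i)\to0$, so Lemma 5 applies with some $\delta\to0$.

The first term of that lemma is $\lambda/2$. The trace terms are

$$\zeta^2\operatorname{tr}W=O\Big(\sum_i\frac{\zeta^2B^2NK_i}{\lambda_i}\Big)=o(\lambda),\qquad\sigma^2\operatorname{tr}M=O\Big(\frac{\sigma^2B^2n}\lambda\Big)=o(\lambda).$$

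Since $0<\bar\alpha\le\alpha_i$, the last term is controlled by

$$\begin{aligned}\frac{L\sigma^2}2\sum_{u<v}X_{uv}^2&\le\frac{L\sigma^2\nu N}4\Big[\sum_i\alpha_i^2K_i^2+\bar\alpha^2\Big(\sum_iK_i\Big)^2\Big]\\&=\frac\lambda4+\frac1{4\nu}\cdot\frac{\sigma^2B^2n}\lambda\cdot\frac{LB^2\sum_iK_i}\lambda=\frac\lambda4+o(\lambda).\end{aligned}$$

The total is $(\frac34+o(1))\lambda$.

**Lower bound.** Fix a large integer $b$. Use windows of $b$ consecutive rounds, the last possibly shorter, so that $H=b\sum_iK_i$. Within each window put

$$C_{uv}=a_ia_jc_{t-t'},\qquad a_i=\frac{\lambda_i}{BK_i\sqrt N}.$$

Then $C\succeq0$. Since $c_0\le\sqrt\nu\le1$, condition (5) gives $C_{vv}\le\zeta^2$.

In a window of $b'$ rounds, $\sum_{t,t'}c_{t-t'}=b'+O(1)$. Hence, for $N\ge b$,

$$B\sqrt V=(1+O(1/b))\lambda.$$

Comparable steps with $C_{uv}\ne0$ belong to the same worker, so

$$\frac{Q(C)}{2L\sigma^2}\le\frac{\nu N}{4L\sigma^2}\sum_ia_i^4K_i^2=\frac\lambda4.\tag{13}$$

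With $\eta=B/\sqrt V$, condition (5) gives $\eta LH\to0$. Apply Lemma 6 to $(1+\eta LH)^{-2}C$ with $\ell=L$. This gives $R^\star\ge(\frac34-O(1/b)-o(1))\lambda$. Now let $b\to\infty$.

The restricted information pattern in the last claim is also transitive, so it is a schedule. For it, only pairs in the same round contribute to (13), and $\nu=3/8$ is replaced by $c_0^2=1/4$. Multiply each $a_i$ by $\kappa=(3/2)^{1/3}$, which is allowed because $\kappa^2c_0\le1$. The leading term of the lower bound becomes $\kappa\lambda-\frac23\kappa^4\lambda/4=\frac34\kappa\lambda$. □

**Proof of Corollary 3.** Enlarging $\prec$ cannot increase $R^\star$. Extending the horizon cannot decrease it, since the added losses may be zero.

Fix $s\ge1$. The PS schedule with $K=\lceil\Delta/s\rceil$ provides no more information than the pipelined schedule. The one with $K=\lfloor\Delta/(s+1)\rfloor$ provides no less. Round the number of rounds up in the first case and down in the second. The hypotheses imply $\Delta\to\infty$ and the conditions of Theorem 2 for both schedules. Therefore

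$$\tfrac34\big((s+1)\nu_s\big)^{-1/3}-o(1)\le\frac{R^\star}{P\rho}\le\tfrac34(s\nu_s)^{-1/3}+o(1).$$

It remains to show that $(s+1)\nu_s\to\mu$. By the Fejér–Riesz theorem [21], positive sequences supported in $[-s,s]$ are exactly the autocorrelations of vectors in $\mathbb R^{s+1}$. Parseval's identity then gives

$$\nu_s=\min\Big\{\|x*x\|_2^2:\ x\in\mathbb R^{s+1},\ \sum_jx_j=1\Big\}.$$

White [20, Corollary 3] shows that this minimum is at least $\mu/(s+1)$ for all large $s$.

Conversely, the infimum defining $\mu$ is unchanged when restricted to $L^2$ functions [20, Lemma 5]. By density and Young's inequality, it is also unchanged when restricted to continuous functions. Sample such a $\varphi$ at $s+1$ equally spaced points and normalize the sum to one. Riemann sums give $\limsup_s(s+1)\nu_s\le\|\varphi*\varphi\|_2^2$. Taking the infimum over $\varphi$ finishes the proof. □

## Appendix D. Proof of Theorem 4

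**Upper bound.** It suffices to treat $s=1$. Apply Lemma 5 with $\delta=1/2$ to three choices, indexed as in Appendix C.

1. *Stale model only.* Take $M_{uv}=(\alpha/P)(1+(-1)^{t-t'})$ and $X_{uv}=2\alpha K\mathbf 1\{u=v\}-(2\alpha/P)\mathbf 1\{t=t'\}$, with $\eta=\alpha/P$. A round has $PK$ steps, so $X\succeq0$. For $\alpha\le1/(16LK)$,
$$\mathrm{Reg}/P=O\big(B^2/\alpha+\alpha T(K\zeta^2+\sigma^2/P)\big).$$
2. *Compensation.* Take (12) with all $\alpha_i=\alpha\le1/(4L)$ and $\eta=3\alpha/(8P)$. Then
$$\mathrm{Reg}/P=O\big(B^2/\alpha+\alpha T(\zeta^2+\sigma^2/P)+\alpha^2L\sigma^2KT\big).$$
3. *No communication.* Take $M_{uv}=\alpha\mathbf 1\{i=j\}$, $X=0$ and $\eta=\alpha/P$. For $\alpha\le1/(8L)$,
$$\mathrm{Reg}/P=O\big(B^2/\alpha+\alpha T(\zeta^2+\sigma^2)\big).$$

Optimizing $\alpha$ in each case and taking the best of the three gives the upper bound.

**Lower bound.** Let $h\in\{1,K\}$ and $0<r\le\max\{LB^2h,\,\zeta B\sqrt{hT}\}$. Each window consists of the same $h$ consecutive local steps of all workers, and is a round when $h=K$. Within windows, set $C_{uv}=a^2$ with $a=r/(B\sqrt{hT})$. Choose

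$$H=Ph,\qquad\eta=\frac{B^2}{Pr},\qquad\ell=\min\Big\{L,\frac r{B^2h}\Big\}.$$

Then $\eta^2V=B^2$, $\eta V=Pr$, $\eta\ell H\le1$ and $\Gamma_{vv}=(1-\eta\ell H)^2a^2$. If $r\le LB^2h$, then $\Gamma_{vv}=0$. Otherwise $a\le\zeta$. Lemma 6 therefore applies. Since $Q(C)=PT(h-1)a^4/2$,

$$\frac{R^\star}P\ge\frac r2-\frac{h-1}h\max\Big\{\frac{r^4}{4L\sigma^2B^4hT},\ \frac{r^3}{4\sigma^2B^2T}\Big\}.$$

The choice $h=1$ gives $R^\star/P\ge\frac12\max\{LB^2,\zeta B\sqrt T\}$. The choice $h=K$ gives

$$\frac{R^\star}P\ge\frac14\min\Big\{\max\{LB^2K,\zeta B\sqrt{KT}\},\ (L\sigma^2B^4KT)^{1/3},\ \sigma B\sqrt T\Big\}.\tag{14}$$

For the statistical term, use a single window of $n=PT$ steps, with $C_{uv}=\sigma^2/n$, $\eta=B/(\sigma\sqrt n)$ and $\ell=\sigma/(B\sqrt n)\le L$. Then $\Gamma=0$ and $Q(C)\le\sigma^4/2$. Lemma 6 gives $R^\star\ge\sigma B\sqrt n/4$. These three bounds together prove the displayed formula.

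If only synchronized rounds may be used, the construction with $h=K$ has $Q(C)=0$. This gives $\frac12\zeta B\sqrt{KT}$ per worker. The absence of communication is the case $N=1$, $K=T$. There, (14) equals $\frac14\sigma B\sqrt T$ when $\sigma\le LB\sqrt T$. □
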